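\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\proba}{\mathbb{P}}

\title{A Short Proof of `Sum the Probabilities to $m$ and Stop'}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derbazi's mean rule for selecting the $m$th last success in $n$ independent
Bernoulli trials accepts the first success from trial $k$ onwards, where $k$
is the index at which the success probabilities, summed backwards, reach $m$.
His theorem states that if $p_k\ge p_{k+1}=\max_{j>k}p_j$, the rule falls short
of the optimal winning probability by at most $p_kp_{k+1}$. We prove this in
about a page, using only one identity for a generating function and backward
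induction. The proof gives the exact loss and does not need the assumption
$p_k\ge p_{k+1}$. For the Karamata-Stirling profile
$p_j=\theta/(\theta+j-1)$, with $m$ and $\theta$ fixed, we recover the rate
$O(n^{-2})$ with an explicit constant.
\end{abstract}

\section{Introduction}

In the $m$th last-success problem, independent Bernoulli trials with known
\textit{success profile} $(p_1,\ldots,p_n)$ are observed one at a time. The
observer may stop once, and wins by stopping on a success that is followed by
exactly $m-1$ others.

Bruss (2000) solved the case $m=1$ with the odds theorem. Bruss and
Paindaveine (2000) showed that a threshold rule is optimal for every $m$, and
expressed the threshold through elementary symmetric polynomials in the odds.
Their proof rests on the unimodality of the winning probability as a function
of the threshold, which Derbazi (2024b) later derived from total positivity.

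Derbazi (2024a) proposed the \textit{mean rule}, whose threshold $k$ is the
last index with $p_k+\cdots+p_n\ge m$. The main result of that paper,
Theorem~13, bounds the loss of this rule by $p_kp_{k+1}$ under two assumptions:
\begin{enumerate}
\item $p_{k+1}$ is the largest of $p_{k+1},\ldots,p_n$, and
\item $p_k\ge p_{k+1}$.
\end{enumerate}
It also asserts that the loss is $O(n^{-2})$ for the Karamata-Stirling profile.
The proof there, which is the only one we know of, imports the theorem of Bruss
and Paindaveine and the unimodality behind it. It also imports the inequalities
by which Samuels (1965) refined the rule of Darroch (1964) on the mode of a
Bernoulli sum. Two intermediate theorems, one of them with three cases, then
locate the optimal threshold, and a chain of inequalities between symmetric
polynomials bounds the loss.

The proof given here uses none of these results as an input. Its main step is
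identity (\ref{key}) below, which expresses the difference of two consecutive
probabilities of a Bernoulli sum through the same differences one level lower.
Under Samuels' hypothesis every coefficient is nonnegative, so the inequalities
we need follow at once by induction. They decide each step of the optimality
equation except the one at trial $k$, and that step is the loss. No
log-concavity, unimodality or symmetric polynomials are involved, and the
second assumption is never used.

The inequalities in Lemma~\ref{lem} are weak forms of those of Samuels, as
quoted in Derbazi (2024a, Theorem~6). The identity is of a kind familiar from
Stein's method. For $c=0$ it is the identity of Chen (1975) for Poisson
approximation, applied to the indicator of a point, and Ehm (1991) uses a
binomial counterpart. Our contribution is to use it as an induction step and to
deduce the stopping theorem directly from it. Darroch's own argument follows
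Hoeffding's extremal method (see Tang and Tang, 2019), and Gnedin (2024) gives
further proofs of Darroch's rule. We have not been able to compare our induction
with the proofs of Samuels and Gnedin, and claim no priority for the lemma.

Section 2 sets up the problem. Section 3 proves the lemma and the main theorem,
and adds a weaker bound that needs neither assumption. Section 4 treats the
Karamata-Stirling profile, and Section 5 gives examples.

\section{The Stopping problem}

Fix integers $1\le m<n$. Let $X_1,\ldots,X_n$ be independent Bernoulli variables
with $\proba(X_j=1)=p_j\in(0,1]$. We allow $p_j=1$ because the
Karamata-Stirling profile has $p_1=1$. For $1\le i\le n+1$ write
\[
S_i=X_i+\cdots+X_n,\qquad \mu_i=p_i+\cdots+p_n,\qquad
s_\ell(i)=\proba(S_i=\ell),
\]
where empty sums are zero. For an integer-valued variable $S$, put
\[
\Delta_\ell(S)=\proba(S=\ell)-\proba(S=\ell-1).
\]
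We also write $x^+=\max\{x,0\}$.

A \textit{rule} is a stopping time $\tau$ that either stops on a success or
never stops. It wins if $\tau\le n$ and $S_\tau=m$. The rule with
\textit{threshold} $i$ takes the first success among trials $i,\ldots,n$. It
wins exactly when $S_i=m$, which has probability
\begin{equation}\label{rec}
s_m(i)=p_i\,s_{m-1}(i+1)+(1-p_i)\,s_m(i+1).
\end{equation}

Let $v_i$ be the largest winning probability among all rules that do not stop
before trial $i$. Thus $v_i\ge s_m(i)$, and $v_1$ is the value of the problem.
By independence, accepting a success at trial $i$ is worth $s_{m-1}(i+1)$ and
continuing is worth $v_{i+1}$, whatever happened earlier. Hence $v_{n+1}=0$ and
\begin{equation}\label{opt}
v_i=p_i\max\{s_{m-1}(i+1),\,v_{i+1}\}+(1-p_i)\,v_{i+1},\qquad 1\le i\le n.
\end{equation}

The mean rule has threshold
\begin{equation}\label{k}
k=\max\{1\le i\le n-m:\ \mu_i\ge m\},
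\end{equation}
with $k=1$ if this set is empty. Its \textit{loss} is
$\varepsilon=v_1-s_m(k)$. All we need to know about $k$ is that
\begin{equation}\label{means}
\mu_i\ge m\quad\text{for }2\le i\le k,\qquad\text{and}\qquad \mu_{k+1}\le m.
\end{equation}
Both statements follow from (\ref{k}), on noting that if $k=n-m$ then
$\mu_{k+1}$ is a sum of only $m$ probabilities.

\section{The Inductive method}

We first compare two consecutive probabilities of a Bernoulli sum.

\begin{lemma}[Samuels' inequalities, weak form]\label{lem}
Let $S=Y_1+\cdots+Y_N$, $N\ge0$, be a sum of independent Bernoulli variables
with success probabilities $\pi_j\in[0,1]$. Let $\mu=\sum_j\pi_j$ and let $\ell$
be an integer.
\begin{itemize}
\item[\rm(i)] If $0\le c<1$, all $\pi_j\ge c$, and $\ell\le\mu+c$, then
$\Delta_\ell(S)\ge0$.
\item[\rm(ii)] If $0<c\le1$, all $\pi_j\le c$, and $\ell\ge\mu+c$, then
$\Delta_\ell(S)\le0$.
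\end{itemize}
\end{lemma}

\begin{proof}
Let $G$ and $G_j$ be the probability generating functions of $S$ and $S-Y_j$.
Since $G=(1-\pi_j+\pi_jz)G_j$ for each $j$, and $G'=\sum_j\pi_jG_j$, we have
\[
(1-c+cz)\,G'(z)-\mu\,G(z)=(1-z)\sum_j\pi_j(\pi_j-c)\,G_j(z).
\]
For $\ell\ge1$, the coefficient of $z^{\ell-1}$ on the left is
$(1-c)\ell\,\proba(S=\ell)+\big(c(\ell-1)-\mu\big)\proba(S=\ell-1)$.
Equating it with the coefficient on the right and rearranging gives
\begin{equation}\label{key}
(1-c)\,\ell\,\Delta_\ell(S)=(\mu+c-\ell)\,\proba(S=\ell-1)
+\sum_j\pi_j(\pi_j-c)\,\Delta_{\ell-1}(S-Y_j).
\end{equation}

We prove (i) by induction on $\ell$, for all Bernoulli sums at once. For
$\ell\le0$ it holds because $\proba(S=\ell-1)=0$. Let $\ell\ge1$. Each $S-Y_j$
has mean at least $\mu-1$, so it satisfies the hypothesis of (i) with $\ell-1$
and the same $c$. Every term on the right of (\ref{key}) is therefore
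nonnegative, and $\Delta_\ell(S)\ge0$.

For (ii), count failures. The Bernoulli sum $N-S$ has all its success
probabilities at least $1-c$, and $N+1-\ell\le(N-\mu)+(1-c)$. By (i),
$-\Delta_\ell(S)=\Delta_{N+1-\ell}(N-S)\ge0$.
\end{proof}

The main theorem now follows by solving (\ref{opt}).

\begin{thm}[Derbazi's bound, with the exact loss]\label{main}
Let $k$ be given by {\rm(\ref{k})}, and suppose that
$p_{k+1}=\max_{k<j\le n}p_j$. Then the loss of the mean rule satisfies
\[
0\le\varepsilon=p_k\,\Delta_m(S_{k+1})^+\le p_k\,p_{k+1}.
\]
Moreover, at least one of the thresholds $k$ and $k+1$ is optimal among all
rules.
\end{thm}

\begin{proof}
\textit{Before trial $k$.} For $1\le i<k$ we have $\mu_{i+1}\ge m$, so
Lemma~\ref{lem}(i) with $c=0$ gives $s_{m-1}(i+1)\le s_m(i+1)\le v_{i+1}$. By
(\ref{opt}), $v_i=v_{i+1}$. Hence $v_1=v_k$.

\textit{After trial $k$.} For $k<i\le n$ we have
$\mu_{i+1}+p_{k+1}\le\mu_{k+1}\le m$, so Lemma~\ref{lem}(ii) with $c=p_{k+1}$
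gives
\begin{equation}\label{after}
\Delta_m(S_{i+1})\le0,\qquad\text{that is,}\qquad s_m(i+1)\le s_{m-1}(i+1).
\end{equation}
For these $i$, if $v_{i+1}=s_m(i+1)$ then (\ref{opt}) reduces to (\ref{rec}),
and $v_i=s_m(i)$. Starting from $v_{n+1}=0=s_m(n+1)$, we reach
$v_{k+1}=s_m(k+1)$.

\textit{At trial $k$.} Equations (\ref{rec}) and (\ref{opt}) now give
\[
v_1=v_k=\max\{s_m(k),\,s_m(k+1)\}=s_m(k)+p_k\,\Delta_m(S_{k+1})^+.
\]
Finally, conditioning on $X_{k+1}$ and using (\ref{after}) with $i=k+1$, we
obtain
\begin{equation}\label{last}
\Delta_m(S_{k+1})=(1-p_{k+1})\,\Delta_m(S_{k+2})
+p_{k+1}\,\Delta_{m-1}(S_{k+2})\le p_{k+1},
\end{equation}
since a difference of two probabilities is at most $1$.
\end{proof}

The same steps give a weaker bound when nothing is assumed about the order of
the probabilities. This supplement is not used elsewhere in the paper.

\begin{prop}
For any profile in $(0,1]^n$, let $k$ be given by {\rm(\ref{k})} and put
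$c=\max_{k<j\le n}p_j$. Then $\varepsilon\le c\,(p_k+c)$.
\end{prop}

\begin{proof}
Put $e_i=v_i-s_m(i)\ge0$. The proof of $v_1=v_k$ used no assumption on the
order, so $\varepsilon=e_k$. Subtracting (\ref{rec}) from (\ref{opt}) gives
\[
e_i=p_i\big(e_{i+1}+\Delta_m(S_{i+1})\big)^++(1-p_i)\,e_{i+1}
\le e_{i+1}+p_i\,\Delta_m(S_{i+1})^+.
\]
As $e_{n+1}=0$ and $\Delta_m(S_{n+1})\le0$, it follows that
$\varepsilon\le\sum_{i=k}^{n-1}p_i\,\Delta_m(S_{i+1})^+$.

Fix $i$ in this range, and let $p_j$ be the largest of $p_{i+1},\ldots,p_n$.
Since $\mu_{i+1}\le m$, Lemma~\ref{lem}(ii) with the constant $p_j$ gives
$\Delta_m(S_{i+1}-X_j)\le0$. Conditioning on $X_j$ as in (\ref{last}) yields
$\Delta_m(S_{i+1})\le p_j\le c$, so the $i$th term is at most $c\,p_i$.

If $p_{k+1}+\cdots+p_i\ge c$, then $\mu_{i+1}+c\le m$ and the $i$th term
vanishes by Lemma~\ref{lem}(ii). The probabilities $p_i$ at the remaining
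indices $i>k$ add up to less than $c$, which proves the bound.
\end{proof}

\section{Asymptotics}

It remains to prove the second assertion of Derbazi's theorem.

\begin{thm}
Let $\theta>0$ and $p_j=\theta/(\theta+j-1)$. For all $1\le m<n$, the loss of
the mean rule satisfies
\[
0\le\varepsilon\le\frac{\theta(\theta+1)\,e^{2m/\theta}}{(n+\theta)^2}.
\]
In particular, for fixed $m$ and $\theta$ the loss is $O(n^{-2})$ and the mean
rule is asymptotically optimal.
\end{thm}

\begin{proof}
The profile is decreasing, so Theorem~\ref{main} applies. By (\ref{means}),
\[
m\ge\mu_{k+1}\ge\int_k^n\frac{\theta\,\mathrm{d}x}{\theta+x}
=\theta\log\frac{n+\theta}{k+\theta}.
\]
Hence $p_{k+1}=\theta/(k+\theta)\le\theta e^{m/\theta}/(n+\theta)$. Also
$p_k/p_{k+1}=1+1/(\theta+k-1)\le1+1/\theta$. Substituting these two bounds into
$\varepsilon\le p_kp_{k+1}$ gives the result.
\end{proof}

\section{Numerical results}

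Table~\ref{tab} evaluates the formula of Theorem~\ref{main} for the
Karamata-Stirling profile with $n=10$ and $m=1$. The losses agree with those in
Table~1 of Derbazi (2024a). The difference $\Delta_m(S_{k+1})$ takes both
signs, so either of $k$ and $k+1$ can be the better threshold.

\begin{table}[ht]
\centering
\begin{tabular}{ccrcc}
\toprule
$\theta$ & $k$ & $\Delta_1(S_{k+1})$ & $\varepsilon$ & $p_kp_{k+1}$\\
\midrule
0.5 & 2 & $-0.0364$ & 0      & 0.0667\\
1   & 4 & $-0.0017$ & 0      & 0.0500\\
1.5 & 5 & $0.0433$  & 0.0118 & 0.0629\\
2   & 6 & $0.0348$  & 0.0100 & 0.0714\\
\bottomrule
\end{tabular}
\caption{The loss of the mean rule and its bound for $n=10$ and $m=1$, to four
decimal places.}
\label{tab}
\end{table}

\begin{rem}
Although the bound is generous in these examples, for no $m$ can it be improved
by a constant factor over all profiles covered by Theorem~\ref{main}. Take
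$n=m+1$ and $p_1=\cdots=p_n=p\ge m/(m+1)$. Then $k=1$ and
$\varepsilon=p\,\big(p^m-mp^{m-1}(1-p)\big)$, so
$\varepsilon/(p_kp_{k+1})\to1$ as $p\to1$.
\end{rem}

\end{document}
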